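\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\WFOMC}{WFOMC}
\newcommand{\dom}{\mathbf{D}}
\newcommand{\ys}{\mathbf{y}}
\newcommand{\as}{\mathbf{a}}
\newcommand{\wt}{\mathrm{w}}
\newcommand{\wf}{\bar{\mathrm{w}}}
\newcommand{\pred}[1]{\mathtt{#1}}
\newcommand{\Zp}{\pred{Z}}
\newcommand{\Tp}{\pred{T}}
\newcommand{\Sp}{\pred{S}}

\title{Skolemization for Weighted First-Order Model Counting\\ with Two Implications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van den Broeck, Meert, and Darwiche showed that any first-order theory can be made universal in polynomial time, without function symbols, while keeping its weighted model count under every query. We give a simpler proof. To remove a quantified subformula, we append two implications whose meaning is a chain of sets $E\subseteq T\subseteq Z$. The signed sum over $T$ vanishes unless $Z=E$, which proves correctness. The subformula is moved and never copied, so each step removes one quantifier, which proves termination and polynomial complexity. The argument needs no preliminary normal form, intermediate theories, or case analysis of models. The original three-clause rule yields the very same sum, so we also obtain the original theorems for the original algorithm.
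\end{abstract}

\section{Introduction}

Weighted first-order model counting (WFOMC) asks for the total weight of the models of a sentence over a finite domain. It underlies lifted inference in Markov logic networks and probabilistic logic programs. The first lifted model counters accepted only universally quantified theories, whereas encodings of these languages often contain existential quantifiers. Skolem functions are of no help here, because the task is defined for function-free logic.

Van den Broeck, Meert, and Darwiche~\cite{VMD} closed this gap with negative weights. Their rule replaces a quantified subformula by a new atom and appends three clauses. Their main theorem says that the rule is \emph{modular}: it preserves the count even after a query is conjoined to the theory. Their proof passes through four successive transformations. Beame et al.~\cite{BVGS} gave a shorter argument for a variant that needs prenex input. Since prenexing can increase the number of variables, Kuusisto and Lutz~\cite{KL} first convert to Scott normal form and prove each stage correct.

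The contribution of this paper is a proof that consists of one alternating sum, together with a smaller rule that can be read off from that sum. This simplifies matters in three ways. First, the sum applies to a quantifier in any position and of either polarity, so the normal form stage disappears. Second, it treats all ground atoms at once, so models need not be classified and paired off. Finally, the smaller rule mentions the eliminated formula once, so its complexity follows by counting quantifiers, in whatever order they are removed. We state and prove both theorems for the original rule as well. The idea of cancellation by negative weights is taken from~\cite{VMD}, and Section~\ref{s:rel} details our other debts.

\section{Weighted First-Order Model Counting}

We begin with notation and the target normal form.

\subsection{Background}

We use function-free first-order logic over a finite vocabulary $\mathcal{P}$ of predicates, possibly of arity zero. A \emph{theory} is a finite list of sentences, read as their conjunction. A \emph{domain} $\dom$ is a finite set of constants that includes those of the sentences at hand. An \emph{interpretation} gives a truth value to each ground atom. Equivalently, it gives each $n$-ary predicate the subset of $\dom^n$ on which it is true. We write $[C]$ for $1$ if condition $C$ holds and $0$ otherwise.

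\subsection{Definitions}

\begin{definition}[WFOMC]
Let $\wt,\wf:\mathcal{P}\to\mathbb{R}$. In an interpretation $\omega$, a ground atom with predicate $\pred{P}$ weighs $\wt(\pred{P})$ if it is true and $\wf(\pred{P})$ if it is false. Let $W(\omega)$ be the product of the weights of all ground atoms. For a theory $\Delta$ over $\mathcal{P}$,
\[
\WFOMC(\Delta,\dom,\wt,\wf)=\sum_{\omega\models\Delta}W(\omega),
\]
where $\omega$ ranges over the interpretations of $\mathcal{P}$ on $\dom$.
\end{definition}

\subsection{Normal Forms}

Following~\cite{VMD}, we call a quantifier occurrence \emph{internal} unless it belongs to the leading block of universal quantifiers of its sentence. A theory is in \emph{Skolem normal form} when it has no internal quantifiers.

\section{Skolemization for WFOMC}

We want to turn $(\Delta,\wt,\wf)$ into a triple $(\Delta',\wt',\wf')$ over a larger vocabulary, with $\Delta'$ in Skolem normal form, and to do so without looking at the domain.

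\subsection{Motivation}

Let $E$ be the set of tuples $\ys$ that satisfy $\exists x\,\phi(x,\ys)$. We would like a predicate whose extension $Z$ equals $E$. What a universal sentence readily expresses is an upper bound $E\subseteq T$. Inclusion-exclusion turns upper bounds into equality:
\[
[Z=E]=\sum_{T:\;E\subseteq T\subseteq Z}(-1)^{|Z\setminus T|}.
\]
If $T$ is a predicate too, the model counter carries out this sum by itself. The sign splits into a factor for $T$ and a factor for $Z$, so predicate weights can supply it.

\subsection{Algorithm}

The correctness requirement of~\cite{VMD} is the following.

\begin{property}[Modularity]
A transformation of $(\Delta,\wt,\wf)$ into $(\Delta',\wt',\wf')$ is \emph{modular} if
\[
\WFOMC(\Delta\land\gamma,\dom,\wt,\wf)=\WFOMC(\Delta'\land\gamma,\dom,\wt',\wf')
\]
for every sentence $\gamma$ over $\mathcal{P}$ and every domain $\dom$.
\end{property}

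\noindent Taking $\gamma$ to be a tautology gives \emph{soundness}. The vocabulary $\mathcal{P}$ may contain predicates that are absent from $\Delta$. New predicates are always chosen outside $\mathcal{P}$.

Consider an occurrence of a subformula $\exists x\,\phi(x,\ys)$ anywhere in $\Delta$, where $\ys$ lists its $n\geq0$ free variables. The formula $\phi$ may itself contain quantifiers. Let $\Zp/n$ be a new predicate, and let $\Delta_\Zp$ be $\Delta$ with this occurrence replaced by $\Zp(\ys)$. Both rules below leave the weights of the old predicates unchanged.

\begin{definition}[Implication rule]\label{def:new}
Take another new predicate $\Tp/n$, and let $\Delta'$ consist of $\Delta_\Zp$ and
\begin{align*}
&\forall\ys\,\forall x\;\big(\phi(x,\ys)\Rightarrow\Tp(\ys)\big),\\
&\forall\ys\;\big(\Tp(\ys)\Rightarrow\Zp(\ys)\big).
\end{align*}
Set $\wt'(\Tp)=\wt'(\Zp)=1$ and $\wf'(\Tp)=\wf'(\Zp)=-1$.
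\end{definition}

\begin{definition}[Original rule~\cite{VMD}]\label{def:old}
Take another new predicate $\Sp/n$, and let $\Delta'$ consist of $\Delta_\Zp$ and
\begin{align*}
&\forall\ys\,\forall x\;\big(\Zp(\ys)\lor\neg\phi(x,\ys)\big),\\
&\forall\ys\;\big(\Sp(\ys)\lor\Zp(\ys)\big),\\
&\forall\ys\,\forall x\;\big(\Sp(\ys)\lor\neg\phi(x,\ys)\big).
\end{align*}
Set $\wt'(\Zp)=\wf'(\Zp)=\wt'(\Sp)=1$ and $\wf'(\Sp)=-1$.
\end{definition}

Each rule gives an algorithm. While an internal quantifier remains, select one, rewrite it as $\neg\exists\neg$ if it is universal, and apply the rule. For Definition~\ref{def:old}, the next statement is the main theorem of~\cite{VMD}.

\begin{theorem}[Modularity]\label{thm:mod}
Every finite sequence of steps of either algorithm is modular.
\end{theorem}

\noindent Appendix~\ref{app:mod} contains the proof.

\subsection{Intuition}

The two rules describe one choice in different coordinates. Each picks an overestimate $Z\supseteq E$ and then marks a subset $N$ of the tuples that were wrongly included, at a factor of $-1$ per mark. The implication rule records the marks as $N=Z\setminus T$. The original rule records them as the false $\Sp$ atoms. A wrongly included tuple may be marked or not, and so contributes a factor $1-1=0$. Only the exact estimate survives.

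\subsection{Examples}

The workshop program of~\cite{VMD} is encoded by
\[
\pred{Series}\Leftrightarrow\exists x\,\big(\pred{Attends}(x)\land\pred{ToSeries}(x)\big).
\]
The weights of $\pred{Attends}$ and $\pred{ToSeries}$ are probabilities under which each person is a witness with probability $p=0.03$, and both weights of $\pred{Series}$ are $1$. The implication rule produces
\[
\pred{Series}\Leftrightarrow\Zp,\qquad
\forall x\,\big(\pred{Attends}(x)\land\pred{ToSeries}(x)\Rightarrow\Tp\big),\qquad
\Tp\Rightarrow\Zp.
\]
With $d$ people, the states $(\Tp,\Zp)=(1,1)$, $(0,1)$ and $(0,0)$ contribute $1$, $-(1-p)^d$ and $(1-p)^d$. The total is $1$. The query $\pred{Series}$ keeps the first two terms and gives the expected $1-(1-p)^d$.

Next, take $\pred{Q}\Leftrightarrow\exists x\,\forall y\,\pred{R}(x,y)$ and remove the outer quantifier first:
\[
\pred{Q}\Leftrightarrow\Zp_1,\qquad
\forall x\,\big((\forall y\,\pred{R}(x,y))\Rightarrow\Tp_1\big),\qquad
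\Tp_1\Rightarrow\Zp_1.
\]
The inner quantifier still occurs once, whereas the original rule would have doubled it. A second step finishes by replacing the middle sentence with
\[
\forall x\,\big(\neg\Zp_2(x)\Rightarrow\Tp_1\big),\qquad
\forall x\,\forall y\,\big(\neg\pred{R}(x,y)\Rightarrow\Tp_2(x)\big),\qquad
\forall x\,\big(\Tp_2(x)\Rightarrow\Zp_2(x)\big).
\]

\subsection{Properties}

The behavior in the second example is general. Let $\Delta$ have $|\Delta|$ symbols, $q$ internal quantifiers, and $v$ distinct variables.

\begin{theorem}[Termination and Complexity]\label{thm:term}
Both algorithms reach Skolem normal form, whatever quantifiers they select.
\begin{enumerate}
\item[(a)] In every order, the implication rule takes $q$ steps and outputs $|\Delta|+O(qv)$ symbols.
\item[(b)] In innermost-first order, the original rule takes $q$ steps and outputs at most $2|\Delta|+O(qv)$ symbols.
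\end{enumerate}
In both cases the running time is polynomial in $|\Delta|$.
\end{theorem}

\noindent Appendix~\ref{app:term} contains the proof.

The familiar one-predicate rule~\cite{VMD,BVGS} is a special case of Definition~\ref{def:new}. If the selected sentence is $\forall\ys\,\exists x\,\phi(x,\ys)$, it becomes $\forall\ys\,\Zp(\ys)$. All $\Zp$ atoms are then true and weigh $1$, so they can be dropped, leaving only the first implication.

\section{Liftability Implications}

Neither rule introduces a variable: each appended sentence uses only variables of the sentence it came from. A two-variable theory therefore becomes a universal two-variable theory. This is the reduction by which~\cite{VMD} extends the polynomial-time counting algorithm of Van den Broeck~\cite{VdB} to two-variable theories with arbitrary quantifiers. By Theorem~\ref{thm:mod}, either rule can serve for it, and the same output can be reused for all queries.

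\section{Related Work}\label{s:rel}

The proof in~\cite{VMD} introduces a Tseitin equivalence and splits it in two. It then turns one half into an equivalence with a zero-weight predicate, and finally weakens that equivalence while changing the weight to $-1$. The last step is checked with two tables of cases. A footnote there notes a resemblance to inclusion-exclusion. Our proof develops that remark into a direct evaluation of the output theory, which makes the intermediate theories unnecessary.

The simplest earlier arguments known to us are those of Beame et al.~\cite{BVGS}. Their Lemma~3.3 puts the sentence in prenex form, applies the one-predicate rule to the first existential quantifier, and continues with the dualized remainder of the prefix. Each step is justified by separating good from bad worlds and cancelling the bad ones in pairs. This uses fewer new predicates than our rule. However, it concerns a different algorithm from Definition~\ref{def:old}, and it does not preserve the number of variables. Kuusisto and Lutz~\cite[Lemmas~2.1 and~2.2]{KL} state the modular version and recover the two-variable case through Scott normal form. Here one rule and one sum replace both stages.

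Closest to our correctness proof is Lemma~3.4 of~\cite{BVGS}, which uses the three clauses of Definition~\ref{def:old} to remove negations and justifies them by cases on each tuple. That construction is also known as the relaxed Tseitin transformation~\cite{MVV}. The underlying cancellation is the same as ours. Reading the clauses as set inclusions removes the cases, and shows that two implications and one copy of the formula suffice. T\'oth and Ku\v{z}elka~\cite[Section~3.1]{TK} avoid processing repeated copies in another way, by factoring them with the distributive law and a further predicate. We are not aware of an earlier statement of Definition~\ref{def:new}.

The alternating sum itself is classical, being the identity behind M\"obius inversion on a lattice of subsets~\cite{Rota}. Malhotra and Serafini~\cite{MS} use inclusion-exclusion for existential quantifiers in their closed form for two-variable counting. D\'iez and Gal\'an~\cite{DG} factorize the noisy-MAX by taking differences of cumulative distributions, and our predicate $\Tp$ plays the role of their auxiliary variable. Kisy\'nski and Poole~\cite{KP} lifted that factorization to first-order models. The negative weights of~\cite{VMD} were inspired by Jha and Suciu~\cite{JS}.

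\section{Conclusions}

Skolemization for model counting rests on two facts. A universal sentence can bound an existentially defined set from above, and an alternating sum over upper bounds isolates that set. Together they give a rule with two implications, and a single calculation that proves both this rule and the original one modular.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:mod}}\label{app:mod}

\begin{proof}
Modular transformations compose, and rewriting $\forall$ as $\neg\exists\neg$ is a logical equivalence, so it suffices to treat one application of a rule. Fix $\dom$ and an interpretation $\omega$ of the old predicates, and let
\[
E=\{\as\in\dom^n:\ \omega\models\exists x\,\phi(x,\as)\}.
\]

Under Definition~\ref{def:new}, an extension of $\omega$ is a pair of sets $T,Z\subseteq\dom^n$ interpreting $\Tp$ and $\Zp$. The two implications say that $E\subseteq T\subseteq Z$. Equivalently, $Z\supseteq E$ and $T=Z\setminus N$ for a unique $N\subseteq Z\setminus E$. The new atoms together weigh $(-1)^{|\dom^n\setminus T|+|\dom^n\setminus Z|}=(-1)^{|N|}$. Hence the models of $\Delta'$ that extend $\omega$ have total weight
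\begin{equation}\label{eq:sum}
W(\omega)\sum_{Z\supseteq E}\big[(\omega,Z)\models\Delta_\Zp\big]\sum_{N\subseteq Z\setminus E}(-1)^{|N|}.
\end{equation}
The inner sum is $\prod_{\as\in Z\setminus E}(1-1)$, which is $1$ if $Z=E$ and $0$ otherwise. When $Z=E$, the atom $\Zp(\ys)$ agrees on every tuple with the subformula it replaced. So \eqref{eq:sum} equals $W(\omega)\,[\omega\models\Delta]$. The truth of $\gamma$ depends only on $\omega$, and summing over all $\omega\models\gamma$ gives modularity.

Under Definition~\ref{def:old}, let $N$ be the set on which $\Sp$ is false. The three clauses say that $E\subseteq Z$, $N\subseteq Z$, and $N\cap E=\emptyset$, and the new atoms together weigh $(-1)^{|N|}$. The total weight is again \eqref{eq:sum}.
\end{proof}

\section{Proof of Theorem~\ref{thm:term}}\label{app:term}

\begin{proof}
The algorithms stop exactly when the theory is in Skolem normal form. A step takes time polynomial in the current length, so it suffices to count steps and symbols.

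(a) A step deletes the selected internal quantifier, moves $\phi$ to a new sentence, and adds $O(v)$ symbols, among which the only quantifiers are leading universal ones. The number of internal quantifiers thus drops by exactly one.

(b) A step replaces a sentence with $m$ internal quantifiers by four sentences with fewer than $m$ each. The sum of $5^m$ over all sentences therefore decreases, so every order terminates. If, as in~\cite{VMD}, we always select an innermost quantifier, then $\phi$ is quantifier-free and its two copies lie in sentences that are never selected again. The count in (a) then applies, except that each symbol may be duplicated once.
\end{proof}

\end{document}
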